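# Exact Dimension-Free Projection Complexity of Affine, Cocoercive and Lipschitz Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest dual gap that can be guaranteed with $N$ projections onto the feasible set of a variational inequality. The map is known in full, the set lies in a ball of radius $R$, the answer must be feasible, and the dimension is unrestricted. For affine maps built from copies of a nonscalar positive semidefinite matrix $M$, the optimal gap is exactly $R^2/a_N$, where $a_N$ is obtained from $M$ by a scalar recursion. The lower bound holds for randomized methods. The gap decays like $1/N$, like $1/N^2$, or geometrically, and it is $o(1/N)$ precisely when $M$ is cocoercive. As an application, we find the exact values for the nonlinear classes studied by Zhao and Li. They include $R^2/(4\beta N(N+1))$ for $\beta$-cocoercive maps and $LR^2/(2N)$ for monotone $L$-Lipschitz maps.

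**Key words.** variational inequalities, cocoercive maps, fixed point map, projection oracle, lower bounds

**AMS subject classifications.** 90C33, 90C60, 47H05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $K$ be closed and convex. The problem $\mathrm{VI}(K,f)$ asks for $x^*\in K$ with $f(x^*)^T(x-x^*)\ge0$ for all $x\in K$. Its solutions are the zeros of the fixed point map
$$\pi_\alpha(x)=x-\Pi_K(x-\alpha f(x)),\qquad \alpha>0,$$
where $\Pi_K$ is the Euclidean projection. They are also the zeros of the nonnegative dual gap function
$$G(y)=\sup_{z\in K}f(z)^T(y-z)\quad(y\in K),\qquad G(y)=+\infty\quad(y\notin K).$$

The map $f$ is $\beta$-cocoercive if $(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2$ for all $x,y$. Zhao and Li [18] proved that $\pi_\alpha$ is then monotone for $\alpha\le4\beta$. They gave companion results for strongly monotone Lipschitz maps and for cocoercive maps perturbed by $\varepsilon I$. They also proposed an algorithm whose line search saves projections by evaluating only $f$. This leads to the following question.

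**(Q)** How many projections are still needed when all work on $f$ is free?

To make this precise, let $0\in K\subseteq B(0,R)$. A *method with $N$ projections* is given $R$ and the whole map $f$. It chooses points $w^1,\dots,w^N$ in turn, receives each $\Pi_K(w^k)$, and returns a point $y$. Each choice may be any measurable function of the earlier answers and a random seed. For a class $\mathcal F$ of maps, of any dimensions, put
$$\mathcal E_N(\mathcal F)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F,\ K}\ \mathbb E\,G(y).$$

Let $M\in\mathbb R^{m\times m}$ be positive semidefinite (psd), not necessarily symmetric, and not a multiple of $I$. Let $\mathcal F_M$ consist of the maps $x\mapsto(M\oplus\dots\oplus M)x+q$, with any number of copies and any $q$. Set $a_0=0$ and, for $k\ge 1$,
$$\frac1{\tau_k}=\min_{\alpha>0}\ \max_{x\ne0}\ \frac{\|x-\alpha Mx\|^2}{4\alpha\,(\|x\|^2+a_{k-1}x^TMx)},\qquad a_k=a_{k-1}+\tau_k. \tag{1}$$
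The maximum is positive and continuous in $\alpha$, and it tends to infinity as $\alpha\to0$ or $\alpha\to\infty$. Hence a minimizer $\alpha_k$ exists. Our main result is
$$\mathcal E_N(\mathcal F_M)=R^2/a_N\qquad\text{for every such $M$ and every }N\ge1. \tag{2}$$
Two examples show how differently $a_N$ can grow.

**Example 1.1.** Let $0\le c<L$ and
$$M=\begin{pmatrix}c&-\sqrt{L^2-c^2}\\ \sqrt{L^2-c^2}&c\end{pmatrix}.$$
Here $x^TMx=c\|x\|^2$ and $\|Mx\|=L\|x\|$. Thus $\alpha_k=1/L$ and $\tau_k=2(1+ca_{k-1})/(L-c)$, which gives
$$a_N=\frac{2N}L\quad(c=0),\qquad a_N=\frac1c\left[\Big(\frac{L+c}{L-c}\Big)^N-1\right]\quad(c>0). \tag{3}$$
For $c=0$ and $L=1$, this is the rotation in the counterexamples of [18].

**Example 1.2.** Let $\beta>0$, $\varepsilon\ge0$, $\Lambda=\varepsilon+1/\beta$ and $M=\operatorname{diag}(\varepsilon,\Lambda)$. Write $A=\sqrt{1+\varepsilon a_{k-1}}$ and $B=\sqrt{1+\Lambda a_{k-1}}$. The maximum in (1) is the larger of
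$$\frac{(1-\alpha\varepsilon)^2}{4\alpha A^2}\qquad\text{and}\qquad\frac{(1-\alpha\Lambda)^2}{4\alpha B^2}.$$
These functions decrease up to $\alpha=1/\varepsilon$ and $\alpha=1/\Lambda$, respectively, and increase afterwards. The minimum is therefore at their crossing between these two points:
$$\alpha_k=\frac{A+B}{\Lambda A+\varepsilon B},\qquad \tau_k=4\beta^2(A+B)(\Lambda A+\varepsilon B).$$
Squaring shows that the next values of $A$ and $B$ are $A+2\beta\varepsilon(A+B)$ and $B+2\beta(\Lambda A+\varepsilon B)$. Define the increasing sequence
$$b_0=0,\qquad b_1=1,\qquad b_{k+1}=(2+4\beta\varepsilon)b_k-b_{k-1}.$$
By induction, $A=b_k-b_{k-1}$ and $B=b_k+b_{k-1}$. Since $a_{k-1}=\beta(B^2-A^2)$, we obtain
$$a_N=4\beta b_Nb_{N+1},\qquad \tau_k\alpha_k/4=4\beta^2b_k^2. \tag{4}$$
For $\varepsilon=0$ we have $b_k=k$, $\alpha_k=2\beta k$ and $a_N=4\beta N(N+1)$.

Several earlier results bear on (Q). For monotone Lipschitz maps, a gap of order $1/N$ is achievable [8, 10] and optimal [10, 11]. These lower bounds hide the map, so they do not apply once $f$ is known. The exact bound of Jang, Das Gupta and Ryu [6] for smooth constrained minimization also limits the number of gradient evaluations.

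Methods that use fewer projections than evaluations are given by Zhang et al. [17] under strong monotonicity and cocoercivity assumptions, and by Thekumparampil et al. [14] for nonsmooth minimization. The latter list a projection lower bound for their setting as open. Recent lower bounds concern weak proximal oracles [3], and deterministic methods with a known nonconvex objective and a hidden set [19]. To our knowledge, no exact answer to (Q) has been published, either matrix by matrix or for the classes of [18].

Section 2 proves (2) and describes the growth of $a_N$. Section 3 shows that the two examples are worst cases among nonlinear maps as well.

## 2. Projection complexity of affine variational inequalities

Matrices carry the Frobenius inner product and norm. The following lemma collects the facts we need.

**Lemma 2.1.** (i) *Let $x\in\mathbb R^n$ and $z\in K$. Put $r=\pi_\alpha(x)$, $y=x-r$, $\xi=z-x$ and $u=f(z)-f(x)$. Then*
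$$f(z)^T(y-z)\le-\frac1\alpha(\alpha u+r)^T(\xi+r)=\frac{\|\xi-\alpha u\|^2-\|\xi+\alpha u+2r\|^2}{4\alpha}. \tag{5}$$

(ii) *For each $k$ there is a nonzero $X_k\in\mathbb R^{m\times2}$ with $\|X_k\|=\alpha_k\|MX_k\|$ and*
$$\tau_k\|X_k-\alpha_kMX_k\|^2=4\alpha_k\big(\|X_k\|^2+a_{k-1}\langle X_k,MX_k\rangle\big). \tag{6}$$

(iii) *For $X\in\mathbb R^{m\times2}$ with $\|X\|=1$, write $p=\langle X,MX\rangle$ and $s=\|MX\|$. Then*
$$\tau_k=\min\Big\{\frac{2(1+a_{k-1}p)}{s-p}:\ \|X\|=1,\ s>p\Big\}. \tag{7}$$

*Proof.* (i) The projection satisfies $(r-\alpha f(x))^T(z-y)\le0$, and $z-y=\xi+r$. This gives the inequality. The equality is an identity for arbitrary vectors $\xi,u,r$.

(ii) Denote the quotient in (1) by $\psi(x,\alpha)$, and let $x_\alpha$ be a unit maximizer. Since $\alpha_k$ minimizes the maximum, $\psi(x_\alpha,\alpha)\ge\psi(x_\alpha,\alpha_k)$. Equivalently,
$$(\alpha-\alpha_k)\Big(\|Mx_\alpha\|^2-\frac1{\alpha\alpha_k}\Big)\ge0.$$
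Take cluster points as $\alpha\to\alpha_k$ from above and from below. They are unit maximizers $x',x''$ of $\psi(\cdot,\alpha_k)$ with $\alpha_k\|Mx'\|\ge1\ge\alpha_k\|Mx''\|$. Hence, for some $t\in[0,1]$, the matrix $X_k=(\sqrt t\,x',\sqrt{1-t}\,x'')$ satisfies $\|X_k\|=\alpha_k\|MX_k\|$. Equation (6) holds column by column.

(iii) Applying (1) to both columns of $X$ gives
$$4\alpha_k(1+a_{k-1}p)\ge\tau_k(1-2\alpha_kp+\alpha_k^2s^2)\ge2\alpha_k\tau_k(s-p).$$
Both inequalities are equalities at $X_k/\|X_k\|$. ∎

The numbers $p$ and $s$ are the real part and the modulus of a point of the scaled relative graph [12] of $M\oplus M$.

The upper bound in (2) is attained by a method that reaches $K$ only through the fixed point map. Its search direction comes from He [5] and Solodov and Tseng [13]. The steps, weights and metrics are determined by (1).

**Algorithm 2.1.** Let $f(x)=Mx+q$ and $H_k=I+a_k(M+M^T)/2$. Set $x^0=0$. For $k=1,\dots,N$, perform two steps.

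*Projection step.* Compute $r^k=\pi_{\alpha_k}(x^{k-1})$ and $y^k=x^{k-1}-r^k$.

*Correction step.* Set
$$x^k=x^{k-1}-\frac{\tau_k}{2\alpha_k}H_k^{-1}(I+\alpha_kM^T)r^k.$$

Return $\bar y=a_N^{-1}\sum_{k=1}^N\tau_ky^k$.

**Theorem 2.1.** *Let $M$ be psd and not a multiple of $I$, and let $K$ be nonempty, closed and convex. The output of Algorithm 2.1 lies in $K$ and satisfies*
$$f(z)^T(\bar y-z)\le\|z\|^2/a_N\qquad\text{for all }z\in K. \tag{8}$$

*Proof.* Each $y^k$ lies in $K$, so $\bar y$ does too. Consider the quadratic function
$$\Psi(\xi)=\xi^TH_{k-1}\xi+\frac{\tau_k}{\alpha_k}(\alpha_kM\xi+r^k)^T(\xi+r^k).$$
By the identity in (5) and by (1),
$$\Psi(\xi)\ge\xi^TH_{k-1}\xi-\frac{\tau_k}{4\alpha_k}\|\xi-\alpha_kM\xi\|^2\ge0\qquad\text{for every }\xi.$$
The quadratic part of $\Psi$ is $\|\xi\|_{H_k}^2=\xi^TH_k\xi$, and its minimizer is $x^k-x^{k-1}$. Therefore $\Psi(z-x^{k-1})\ge\|z-x^k\|_{H_k}^2$. Together with the inequality in (5), this gives
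$$\tau_kf(z)^T(y^k-z)\le\|z-x^{k-1}\|_{H_{k-1}}^2-\|z-x^k\|_{H_k}^2.$$
Summing over $k$ proves (8). ∎

We now prove the matching lower bound. The vectors of Lemma 2.1(ii) are joined into an orthogonal chain, and $K$ is the convex hull of small balls of decreasing radii placed along it. Each projection then reveals at most one more link. Hiding directions by random rotations and decreasing offsets is familiar from lower bounds for convex functions [9, 16]. Here the offsets appear in the support function of $K$.

**Theorem 2.2.** *Let $M$ be psd and not a multiple of $I$. Let $N\ge1$, $R>0$ and $0<\eta<1$. There are a fixed map $f\in\mathcal F_M$ and a random compact convex set $K$, with $0\in K\subseteq B(0,R)$, such that the output $y$ of every method with $N$ projections satisfies*
$$\mathbb P\big\{G(y)\ge(1-\eta)R^2/a_N\big\}\ge1-\eta.$$

*Proof. Step 1: the chain.* For $1\le k\le N$, take $X_k$ from Lemma 2.1(ii) and put $X_k^\pm=(X_k\pm\alpha_kMX_k)/2$. Then
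$$\langle X_k^+,X_k^-\rangle=0,\qquad X_k=X_k^++X_k^-,\qquad MX_k=(X_k^+-X_k^-)/\alpha_k.$$
Positive semidefiniteness and (6) give $\|X_k^+\|\ge\|X_k^-\|>0$. We may therefore rescale $X_N,\dots,X_1$ in turn so that, for any prescribed $W_N>0$, there are numbers $W_0,\dots,W_{N-1}>0$ with
$$\|X_k^+\|^2=\alpha_kW_{k-1},\qquad\|X_k^-\|^2=\alpha_kW_k.$$
It follows that
$$\langle MX_k,X_k^+\rangle=W_{k-1},\qquad\langle MX_k,X_k^-\rangle=-W_k. \tag{9}$$
Equation (6) now reads $\tau_kW_k=\|X_k\|^2+a_{k-1}(W_{k-1}-W_k)$, that is, $\|X_k\|^2=a_kW_k-a_{k-1}W_{k-1}$. Hence
$$\sum_{k=1}^N\|X_k\|^2=a_NW_N. \tag{10}$$
Finally, fix $E\in\mathbb R^{m\times2}$ of small norm $\omega>0$, and set
$$X_0=X_0^-=E,\qquad X_{N+1}=X_{N+1}^+=E,\qquad X_0^+=X_{N+1}^-=0.$$

*Step 2: the map and the set.* We work in $(\mathbb R^{m\times d})^{N+2}$, with blocks numbered $0,\dots,N+1$. The integer $d\ge2$ will be chosen last. Let $U_0,\dots,U_{N+1}$ be $2\times d$ matrices with orthonormal rows. The matrix $U_0$ is fixed, and the others are independent and uniformly distributed.

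For $Y\in\mathbb R^{m\times2}$, let $[Y]_k$ be the point with $YU_k$ in block $k$ and zeros elsewhere. The map $Y\mapsto[Y]_k$ is an isometry and commutes with multiplication by $M$. Define
$$f(Z_0,\dots,Z_{N+1})=(MZ_0,\dots,MZ_{N+1})-\big[ME+W_0E/\omega^2\big]_0.$$
This map belongs to $\mathcal F_M$ and is not random. The vectors
$$g_k=[X_{k-1}^-]_{k-1}+[X_k^+]_k,\qquad1\le k\le N+1,$$
are mutually orthogonal. Put $z_0=0$, $z_k=g_1+\dots+g_k$ and $z=z_{N+1}=\sum_{k=0}^{N+1}[X_k]_k$. By (10),
$$\|z_k\|^2\le\|z\|^2=a_NW_N+2\omega^2.$$
By (9) and the choice of the constant term of $f$,
$$\langle f(z),g_k\rangle=0\quad(1\le k\le N),\qquad\langle f(z),g_{N+1}\rangle=-W,$$
where $W=W_N-\langle ME,E\rangle$. Consequently,
$$\langle f(z),z_k-z\rangle=W\qquad(0\le k\le N). \tag{11}$$

Choose $W_N$ slightly below $R^2/a_N$ and then $\omega$ small, so that $\|z\|<R$ and $W>(1-\eta)R^2/a_N$. The numbers $\|z\|$, $\|f(z)\|$ and $W$ do not depend on $d$ or on the $U_k$. Choose $\delta>0$ so small that $(N+1)\delta\le R-\|z\|$ and
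$$\Big(1-\frac{(N+2)\delta}\omega\Big)W-(N+1)\delta\|f(z)\|\ge(1-\eta)\frac{R^2}{a_N}. \tag{12}$$
For $0\le k\le N+1$, let $B_k$ be the closed ball with center $z_k$ and radius $(N+1-k)\delta$. Put
$$K_k=\operatorname{conv}(B_0\cup\dots\cup B_k),\qquad K=K_{N+1}.$$
Then $0\in K\subseteq B(0,R)$, and $K_k$ depends only on $U_1,\dots,U_k$.

*Step 3: a reference run.* Run the method, answering its $k$th query $w^k$ by $\Pi_{K_k}(w^k)$. Call its output $w^{N+1}$. For $1\le k\le N+1$, the point $w^k$ is independent of $U_k,\dots,U_{N+1}$. Let $t^k$ be the part of $w^k$ in blocks $k,\dots,N+1$.

For $j\ge1$, the entries of $U_j$ are centered and uncorrelated, with variance $1/d$. Thus, for fixed matrices $T$ and $Y$,
$$\mathbb E\langle T,YU_j\rangle^2=\|Y^TT\|^2/d\le\|Y\|^2\|T\|^2/d.$$
Put $\kappa=\delta/(4R)\le1/4$. By Chebyshev's inequality, conditionally on $w^k$, and a union bound, the event
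$$|\langle w^k,[X_j^\pm]_j\rangle|\le\kappa\|X_j^\pm\|\,\|t^k\|\qquad(1\le k\le j\le N+1,\text{ both signs}) \tag{13}$$
fails with probability at most $(N+1)(N+2)/(d\kappa^2)$. Choose $d$ so that this is at most $\eta$. Assume (13) from now on.

*Step 4: the reference run is the true run.* Fix $k\le N$. Let $V=\operatorname{span}\{g_1,\dots,g_k\}$, and let $w^\perp$ be the component of $w^k$ orthogonal to $V$. In blocks $k,\dots,N+1$, every vector of $V$ is a multiple of $[X_k^+]_k$. Hence (13) gives
$$\|w^\perp\|\ge\sqrt{1-\kappa^2}\,\|t^k\|\ge\tfrac12\|t^k\|.$$
For $j>k$, the vector $g_j$ is orthogonal to $V$, and both of its summands are covered by (13) and have norm at most $R$. Therefore
$$|\langle w^\perp,g_j\rangle|=|\langle w^k,g_j\rangle|\le2\kappa R\|t^k\|\le\delta\|w^\perp\|. \tag{14}$$

Let $\hat y=\Pi_{K_k}(w^k)$ and $v=w^k-\hat y$. The orthogonal reflection in the subspace $V+\mathbb Rw^\perp$ preserves $K_k$ and $w^k$. By uniqueness of the projection, it fixes $\hat y$. Hence $v=v_V+\theta w^\perp$ for some $v_V\in V$ and $\theta\in\mathbb R$, and (14) yields
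$$\langle v,g_j\rangle\le\delta|\theta|\,\|w^\perp\|\le\delta\|v\|\qquad(j>k).$$
It follows that
$$\max_{x\in B_j}\langle v,x\rangle=\langle v,z_j\rangle+(N+1-j)\delta\|v\|$$
is nonincreasing in $j$ for $j\ge k$. The inequality $\langle v,x-\hat y\rangle\le0$ holds on $K_k$, so it holds on every $B_j$ and thus on $K$. This means that $\hat y=\Pi_K(w^k)$.

Every answer in the reference run is therefore correct for $K$. By induction on $k$, the true run coincides with it, and $y=w^{N+1}$.

*Step 5: the gap.* If $y\notin K$, then $G(y)=+\infty$. Otherwise
$$y=\sum_{k=0}^{N+1}\lambda_kz_k+e,$$
where the $\lambda_k$ are convex weights and $\|e\|\le(N+1)\delta$. Among the $z_k$, only $z_{N+1}$ has a nonzero last block. By (13),
$$\lambda_{N+1}\omega^2-(N+1)\delta\omega\le\langle y,[E]_{N+1}\rangle\le\kappa\omega R\le\delta\omega.$$
Thus $\lambda_{N+1}\le(N+2)\delta/\omega$. Since $z\in K$, (11) gives
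$$G(y)\ge\langle f(z),y-z\rangle\ge(1-\lambda_{N+1})W-(N+1)\delta\|f(z)\|.$$
The result follows from (12). ∎

Recursion (1) is unchanged when $M$ is replaced by $M\oplus\dots\oplus M$. Theorems 2.1 and 2.2, with $\eta\to0$, therefore prove (2).

The lower bound persists if each of the $N$ rounds contains any fixed number of simultaneous projections. All queries of round $k$ are then answered from $K_k$, and only the union bound in Step 3 changes.

We next describe the possible rates.

**Corollary 2.1.** *Let $M$ be psd and not a multiple of $I$. Exactly one of the following holds as $N\to\infty$.*

(i) *$M$ is not cocoercive. Then $\ell=\max\{\|Mx\|:\|x\|=1,\ x^TMx=0\}$ is positive, and*
$$\mathcal E_N(\mathcal F_M)\sim \ell R^2/(2N).$$

(ii) *$M$ is cocoercive and singular. If $\beta$ is its largest modulus, then*
$$\mathcal E_N(\mathcal F_M)\sim R^2/(4\beta N^2).$$

(iii) *$M$ is positive definite. If $\nu\in(0,1)$ is the minimum of $\langle X,MX\rangle/(\|X\|\|MX\|)$ over nonzero $X\in\mathbb R^{m\times2}$, then*
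$$\mathcal E_{N+1}(\mathcal F_M)/\mathcal E_N(\mathcal F_M)\to(1-\nu)/(1+\nu).$$

*Proof.* A matrix is positive definite exactly when it is cocoercive and nonsingular, so the cases are exhaustive and disjoint. By (7), $\tau_k\ge\tau_1$, and so $a_k\to\infty$. Let $S=(M+M^T)/2$, and note that $x^TMx=0$ exactly on $\ker S$.

(i) If $M$ vanished on $\ker S$, we would have $\|Mx\|^2\le Cx^TSx$ for some $C$, and $M$ would be cocoercive. Thus $\ell>0$, and (7) gives $\tau_k\le2/\ell$. Let $(p_k,s_k)$ come from a minimizer in (7). Then $a_{k-1}p_k\le\tau_ks_k/2$ is bounded, so $p_k\to0$. Every cluster point of the minimizers has its columns in $\ker S$, whence $\limsup s_k\le\ell$. Since $\tau_k\ge2/s_k$, we get $\tau_k\to2/\ell$ and $a_N\sim2N/\ell$.

(ii) Write $a=a_{k-1}$. Since $p\ge\beta s^2$, (7) gives
$$\tau_k\ge\inf_{s>0}2(1+a\beta s^2)/s=4\sqrt{\beta a}.$$
Here $\ker M=\ker S$. Minimizing $x^TMx/\|Mx\|^2$ over the unit sphere of $(\ker M)^\perp$ therefore gives a unit vector $x$ with $x^TMx=\beta\|Mx\|^2>0$. Let $x'$ be a unit vector in $\ker M$. The matrices $(tx,\sqrt{1-t^2}\,x')$ realize $p=\beta s^2$ for every small $s>0$. Taking $s=(\beta a)^{-1/2}$ in (7) gives $\tau_k\le(4+o(1))\sqrt{\beta a}$. Hence $\sqrt{a_k}-\sqrt{a_{k-1}}\to2\sqrt\beta$, and $a_N\sim4\beta N^2$.

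(iii) By (7), $\tau_k/a_{k-1}\ge2\nu/(1-\nu)$ for $k\ge2$. Inserting a matrix with $p=\nu s$ shows that this bound is the limit. Thus $a_k/a_{k-1}\to(1+\nu)/(1-\nu)$. ∎

Cocoercivity enters [18] as a sufficient condition. For the classes $\mathcal F_M$, Corollary 2.1 shows that it is necessary and sufficient for any method to improve on the order $1/N$.

## 3. Application: Optimal algorithms for nonlinear VI(K, f)

The matrices of Examples 1.1 and 1.2 give lower bounds for the nonlinear classes considered in [18]. To attain them, we change only the correction step of Algorithm 2.1.

**Algorithm 3.1.** Take $\alpha_k,\tau_k$ from Example 1.1, and use the correction
$$x^k=y^k+\frac{f(x^{k-1})-f(y^k)-cr^k}{L+c}.$$

**Algorithm 3.2.** Take $\alpha_k,\tau_k$ from Example 1.2, and let $x^k$ solve
$$x^k+\alpha_kf(x^k)=x^{k-1}+\alpha_kf(x^{k-1})-2r^k. \tag{15}$$

For $c=0$, Algorithm 3.1 is Tseng's method [15] with step $1/L$, and its upper bound is the standard ergodic estimate (see [8]). Algorithm 3.2 is Peaceman–Rachford splitting [7] with varying steps. The factor $(L-c)/(L+c)$ already appears in the analysis of that splitting [4], and varying the steps to obtain $1/N^2$ rates goes back to [1, 2].

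For monotone Lipschitz $f$, the map $I+\alpha_kf$ is strongly monotone and Lipschitz. Equation (15) then has a unique solution, and solving it requires no projection.

**Theorem 3.1.** *Let $N\ge1$. All maps below are defined on the whole space, whose dimension is unrestricted.*

(i) *Let $0\le c<L$. Let $\mathcal F$ be the class of $L$-Lipschitz maps with $(x-y)^T(f(x)-f(y))\ge c\|x-y\|^2$ for all $x,y$. Then*
$$\mathcal E_N(\mathcal F)=\frac{LR^2}{2N}\quad(c=0),\qquad\mathcal E_N(\mathcal F)=\frac{cR^2}{\big(\frac{L+c}{L-c}\big)^N-1}\quad(c>0).$$
*Algorithm 3.1 attains these values.*

(ii) *Let $\beta>0$ and $\varepsilon\ge0$. Let $\mathcal F$ be the class of maps for which $f-\varepsilon I$ is $\beta$-cocoercive. Then*
$$\mathcal E_N(\mathcal F)=\frac{R^2}{4\beta b_Nb_{N+1}},$$
*which equals $R^2/(4\beta N(N+1))$ when $\varepsilon=0$. Algorithm 3.2 attains this value.*

*Proof.* Each class contains $\mathcal F_M$ for the matrix of the corresponding example. The lower bounds follow from (2), (3) and (4). It remains to prove (8) for the two algorithms. Fix $z\in K$.

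(i) Write $x=x^{k-1}$, $y=y^k$, $r=x-y$, $e=y-z$ and $g=f(x)-f(y)-cr$. The assumptions give $\|g\|^2\le(L^2-c^2)\|r\|^2$. The projection inequality and the monotonicity assumption give, respectively,
$$f(x)^Te\le Lr^Te,\qquad f(y)^Te\ge f(z)^Te+c\|e\|^2.$$
Hence $g^Te\le(L-c)r^Te-f(z)^Te-c\|e\|^2$, and
$$\begin{aligned}(L+c)\|x^k-z\|^2&=(L+c)\|e\|^2+2g^Te+\frac{\|g\|^2}{L+c}\\&\le(L-c)\|e+r\|^2-2f(z)^Te.\end{aligned}$$
Multiplying by $\tau_k/2=(1+ca_{k-1})/(L-c)$ yields
$$\tau_kf(z)^T(y^k-z)\le(1+ca_{k-1})\|x^{k-1}-z\|^2-(1+ca_k)\|x^k-z\|^2.$$
Summation gives (8).

(ii) Put $\sigma_k=4\beta^2b_k^2$. By Example 1.2, the polynomial
$$1+a_{k-1}\lambda-\frac{\tau_k}{4\alpha_k}(1-\alpha_k\lambda)^2$$
has roots $\varepsilon$ and $\Lambda$ and leading coefficient $-\sigma_k$. Let $C(\xi,u)=(u-\varepsilon\xi)^T(\Lambda\xi-u)$. Comparing coefficients gives, for all vectors $\xi,u$,
$$D_k^-(\xi,u):=\frac{\tau_k}{4\alpha_k}\|\xi-\alpha_ku\|^2=\|\xi\|^2+a_{k-1}\xi^Tu-\sigma_kC(\xi,u).$$
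Adding $\tau_k\xi^Tu$ gives
$$D_k^+(\xi,u):=\frac{\tau_k}{4\alpha_k}\|\xi+\alpha_ku\|^2=\|\xi\|^2+a_k\xi^Tu-\sigma_kC(\xi,u).$$
Let $\xi_k=z-x^k$ and $u_k=f(z)-f(x^k)$. Cocoercivity of $f-\varepsilon I$ says that $C(\xi_k,u_k)\ge0$. Since $\sigma_k$ is positive and increasing,
$$D_1^-(\xi_0,u_0)\le\|z\|^2,\qquad D_{k+1}^-(\xi_k,u_k)\le D_k^+(\xi_k,u_k).$$
By (15), $\xi_{k-1}+\alpha_ku_{k-1}+2r^k=\xi_k+\alpha_ku_k$. Lemma 2.1(i) therefore gives
$$\tau_kf(z)^T(y^k-z)\le D_k^-(\xi_{k-1},u_{k-1})-D_k^+(\xi_k,u_k).$$
Summing and using $D_N^+\ge0$ proves (8). ∎

In case (i), two evaluations of $f$ per projection are exactly as good as complete knowledge of $f$. In particular, Tseng's method is optimal for monotone Lipschitz maps, including the constant.

In case (ii) with $\varepsilon=0$, the optimal method uses $\pi_\alpha$ with $\alpha=2\beta k$. It leaves the range $\alpha\le4\beta$ of [18] at the third step.

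We can also measure how far the algorithm of Zhao and Li is from optimal. In the notation of [18, Algorithm 3.1], the line search requires $4s_k<(1-\gamma)\mu_k$, and the Newton step gives $(1-\gamma)\mu_k\|d^k\|\le\|\pi_\alpha(x^k)\|$. Hence
$$\|x^{k+1}-x^k\|\le s_k\|d^k\|\le\tfrac14\|\pi_\alpha(x^k)\|.$$
Take $K=[-R,R]$, $x^0=0$ and the constant map $f\equiv h=2R/(\alpha N)$, which is $\beta$-cocoercive. Since $|\pi_\alpha|\le\alpha h$ on $K$, the first $N$ iterates stay in $[-R/2,R/2]$. For $\alpha\le4\beta$, each of them, and each average of them, has gap at least
$$hR/2=R^2/(\alpha N)\ge R^2/(4\beta N).$$
This is $N+1$ times the optimal value in Theorem 3.1(ii).

## 4. Conclusions

We have determined how far projections can be replaced by work on the map, for affine problems built from any nonscalar psd matrix and for the nonlinear classes of [18]. In each case a deterministic method based on the fixed point map matches the lower bound for randomized methods at every $N$.

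The results concern the dual gap at a feasible point. The lower bound needs a large dimension, and fewer projections may suffice when the dimension is fixed. We do not know whether affine maps are the worst case in every class defined by quadratic inequalities between $x-y$ and $f(x)-f(y)$.
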